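# THE RUNNING TIME OF GENERALIZED LEVIN-ROBBINS SUBSET SELECTION AMONG MANY BINOMIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The time needed to select $b$ of $m$ binomial systems by the generalized Levin-Robbins procedures with lead $r$ is considered. Both $m$ and $r$ tend to infinity, at arbitrary relative rates, and the success probabilities stay away from 0 and 1. With elimination, the expected number of rounds is shown to be at most $(2+o(1))r^2\sigma^{-2}\log m$ for every configuration and every $b$, where $\sigma^2$ is the smallest variance. When $b/m$ has a limit in $(0,1)$, tied systems attain this bound and are therefore asymptotically the slowest configuration. In that case the number of survivors of a truncated run is found to logarithmic accuracy. The running time without elimination is also determined, and is longer by a factor of order $m^2/(\log m)^3$.

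## 1 INTRODUCTION

A selection procedure inside a genetic algorithm is often given many candidates of nearly equal quality. Zheng and Allen (2007) observed that their procedure can then stall. They responded by cutting it off after 5000 rounds and keeping all survivors. This raises three questions. How long can the stall last? Can any configuration be slower than a tie? How many survivors does a cutoff leave? This paper answers them to first order when the number of systems is large.

### 1.1 Levin-Robbins Subset Selection

Regard the systems as independent coins with success probabilities $p_1,\ldots,p_m$, and let $1\le b<m$. In each round every active coin is tossed once. Let $L_n$ be the $b$-th largest tally of successes among the active coins after round $n$.

**GLRE.** Eliminate each coin whose tally is at most $L_n-r$. Stop at the first round $T$ at which only $b$ coins remain.

**GLR.** Eliminate nothing. Stop at the first round $T'$ at which the $b$-th largest tally exceeds the next by $r$.

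The *surplus* of GLRE is the number of active coins minus $b$.

### 1.2 Earlier Work

The case $b=1$ is due to Levin and Robbins (1981). Leu and Levin (1999, 2008) analyzed elimination and developed a wider family of subset procedures. Their main concern is the probability of correct selection. Zheng and Allen (2007) simulated the durations of GLR and GLRE for $m=20$. Sample sizes of other binomial procedures were studied by Hoel and Sobel (1972) and Jennison (1984), and Jacobovic and Zuk (2017) treat many Gaussian populations. We know of no earlier asymptotic formula for $T$ or $T'$ as $m$ grows.

GLRE is a system of random walks absorbed at a boundary that the walks themselves determine. Related systems include branching Brownian motion killed at a fixed distance behind its leader (Pain 2016) and the controlled particles of Tang and Tsai (2018). Two classical tools are used below: log-concavity of Gaussian measure (Borell 1974) and preservation of a single sign change (Karlin 1968). The averaging in Lemma 3 is in the spirit of Hajek (1985).

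### 1.3 The Results

Throughout, $a\in(0,1/2]$ is fixed, every $p_i$ lies in $[a,1-a]$, and $m,r\to\infty$. The parameters may vary along any such sequence, so all limits are uniform. Put
$$\Lambda=\log m,\qquad \sigma^2=\min_i p_i(1-p_i),\qquad n^*=2r^2\Lambda/\sigma^2 .$$
The **tied case** is
$$p_1\ge p_2=\cdots=p_m=p,\qquad \sigma^2=p(1-p),\qquad b/m\to\beta\in(0,1).$$
It covers equal probabilities and also the configuration $p_1=(1+\delta)/2$, $p=(1-\delta)/2$ that Zheng and Allen use to choose $r$.

Section 2 proves $\mathbb ET\le(1+o(1))n^*$ for every configuration. Section 3 proves that in the tied case $T\sim n^*$, and that the surplus after $\alpha n^*$ rounds is $m^{1-\alpha+o(1)}$ for $0<\alpha<1$. Section 4 finds $T'$ in the tied case, and Section 5 concludes.

The constant has the following informal explanation. Among tied coins, $L_n$ falls behind $pn$ at speed $\sigma^2/r$. A walk reflected at this threshold and killed at distance $r$ below it dies at rate $\sigma^2/(2r^2)$.

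## 2 AN UPPER BOUND FOR EVERY CONFIGURATION

### 2.1 Notation and Tokens

Eliminated coins continue to be tossed fictitiously, and the process continues after $T$. Time is measured in units of $r^2$ rounds and tallies in units of $r$. Paths are interpolated linearly when necessary.

- $X_i(u)\equiv$ the scaled tally of coin $i$. Its drift is $\mu_i=rp_i$.
- $\ell(u)\equiv$ the scaled threshold. Active coins lie above $\ell-1$.
- $E(u)\equiv$ the surplus.
- $s^2(v)\equiv(v/r)(1-v/r)$.
- $R(g)\equiv\max_{u\le u'}[g(u')-g(u)]$, the largest rise of a path $g$.

Fewer than $b$ active coins lie strictly above $\ell$. The letters $c,C$ denote positive constants that may depend on fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $m$. Passing to subsequences, we assume that variances converge. The maximal inequality of Hoeffding (1963) gives
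$$P\Big(\max_{u\le h}|X_i(u)-\mu_iu|\ge y\Big)\le 2e^{-2y^2/h}.\tag{1}$$

Call $b$ of the coins *leaders* and give one *token* to each of the others. After each round, whenever a token holder has a strictly larger tally than a leader, the two exchange roles. A token is destroyed when its holder is eliminated. Thus $E(u)$ counts the existing tokens, and their holders lie at or below $\ell$. An exchange in round $n$ lowers the token from $L_{n-1}+1$ to $L_{n-1}$.

Give token $k$ independent uniform variables $U_{k,n}$. Its holder $i$ succeeds in round $n$ if $U_{k,n}\le p_i$. All other tosses use separate variables. This construction has the correct law, and we write $\mathcal F_u$ for its history. Let $S_k$ be the scaled number of successes of the holders of token $k$, and put
$$W_k^v(u)=r^{-1}\#\{n\le r^2u:U_{k,n}\le v/r\}-vu .$$
These walks are independent over $k$ and satisfy the bound (1).

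If token $k$ exists at time $u'$, then
$$\ell(u')-\ell(u)<S_k(u')-S_k(u)+1\quad\text{for all }u\le u'.\tag{2}$$
If it is destroyed at $u'$, and $u$ is its last exchange time (or 0), then
$$\ell(u')-\ell(u)\ge S_k(u')-S_k(u)+1-1/r.\tag{3}$$

**Lemma 1** *Suppose $|X_i(u)-\mu_iu|\le D$ for all $i$ and $u\le t$, where $D\ge1$. For $0<u_0\le t$ put $\nu=\ell(u_0)/u_0$, $\omega=2D/u_0$ and $D'=\omega t+2D$. Then $\ell(u)-\nu u$ is at most $D'$ on $[0,t]$ and at least $-D'$ on $[u_0,t]$. Any coin that is active and at or below $\ell$ at some time in $[u_0,t]$ has $|\mu_i-\nu|\le2\omega$.*

**Proof.** Every coin active at $u_0$ has $\mu_i\ge\nu-\omega$, and all but at most $b-1$ of them have $\mu_i\le\nu+\omega$. Hence $|\ell(u)-\nu u|\le\omega u+D$ on $[u_0,t]$. Before $u_0$, use $\ell<X_i+1$ for one of the latter coins. Finally, $X_i(u)\le\ell(u)$ with $u\ge u_0$ gives $\mu_i\le\nu+\omega+2D/u$. □

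### 2.2 The Last Eliminations

**Lemma 2** *For each $\theta\in(0,1]$ there is $c>0$ such that, for large $m,r$ and all integers $J\ge\theta\Lambda$ and $j\in[J,J/\theta]$,*
$$P\big(E(j)\le e^{cJ},\ E(j+J)>0\big)\le e^{-cJ}.$$

**Proof.** Outside an event of probability $e^{-J}$, Lemma 1 applies with $u_0=j$, $t=j+J$ and $D=CJ$. All holders during $[j,j+J]$ then have $|\mu_i-\nu|\le C_1$. The $J$ increments $d_l=\ell(l+1)-\ell(l)-\nu$ sum to at least $-CJ$.

Put $v=\min(\nu+C_1,r)$, which is $\mathcal F_j$-measurable. Outside another event of probability $e^{-J}$, the absolute unit increments of each $W_k^v$ over $[j,j+J]$ sum to at most $CJ$. If some token survives, (2) gives $\sum d_l^+\le CJ$, and hence $\sum d_l^-\le CJ$. So for a large constant $A$, at least $J/2$ of the unit blocks are *steady*, meaning $d_l\ge1-A$.

Consider a block with $E=E(l)\ge1$ whose initial holders have $|\mu_i-\nu|\le C_1$. Put $y=\ell(l)+\nu-A$. Define two events, which are independent given $\mathcal F_l$.

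- $G_1$: at most $E/4$ of the initial leaders end below $y$.
- $G_2$: at most $\max(1,E/4)$ of the initial holders end below $y$, and at least $c_1E$ end at or below $y-1$.

For large $A$, each holder ends below $y$ with probability at most $1/8$. By the central limit theorem it ends at or below $y-1$ with probability at least a constant. Hence $P(G_2\mid\mathcal F_l)\ge c_2$ for suitable $c_1\le1/4$ and $c_2>0$. For large $E$ this is Chebyshev's inequality. For bounded $E$, let exactly one holder fall.

Call the block *successful* if $E(l+1)\le(1-c_1)E$. The event $G_1\cap G_2$ implies success. Indeed, if $\ell(l+1)\ge y$, the $c_1E$ low holders are eliminated. Otherwise at least $E(l+1)+1$ coins end below $y$, so $E(l+1)\le E/2$. A steady block on which $G_1$ fails is also successful, since more than $E/4$ coins are eliminated.

Thus either $J/4$ blocks are successful for this last reason, or $G_1$ holds on at least $J/4$ blocks. In the second case at least $c_2J/8$ blocks are successful, except on an event of probability $e^{-c'J}$. For small $c$, this many successes reduce $e^{cJ}$ below 1. □

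### 2.3 Decay of the Surplus

The next lemma bounds the survival probability of a token under an arbitrary threshold path.

**Lemma 3** *Let $W$ be Brownian motion with variance parameter $s^2$, and let $0<\lambda<1/\rho$. There are an integer $K$ and $c\ge0$ such that every continuous $g$ on $[0,K]$ satisfies*
$$P(R(g-W)\le\rho)\le\tfrac12B(g(K)-g(0)),\qquad B(d)=e^{-\lambda^2s^2K/2-c(d+\lambda s^2K)}.$$

**Proof.** By a time change take $s=1$. The argument works for every large real $K$. Write $Q_K(g)$ for the probability. It is upper semicontinuous in $g$. It is also log-concave, because $R$ is convex and Gaussian measures are log-concave (Borell 1974).

Fix $\lambda'\in(\lambda,1/\rho)$. The *drawdown* of a path is its running maximum minus its current value. Let $y_u$ be $1/\lambda'$ minus the drawdown of $W(u)+\lambda'u$. This is Brownian motion with drift $\lambda'$, reflected at $1/\lambda'$. The function $f(y)=ye^{-\lambda'y}$ satisfies
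$$\tfrac12f''+\lambda'f'=-\tfrac12\lambda'^2f,\qquad f'(1/\lambda')=0.$$
Stopping the martingale $e^{\lambda'^2u/2}f(y_u)$ when the drawdown exceeds $\rho$ gives $Q_h(u\mapsto-\lambda'u)\le Ce^{-\lambda'^2h/2}$. Fix $h$ so large that this is at most $e^{-\gamma h}$ for some $\gamma>\lambda^2/2$.

Suppose $g(K)-g(0)=-\lambda K$. If $g$ rises by more than $K^{2/3}$ within a time $h$, then $Q_K(g)\le e^{-(K^{2/3}-\rho)^2/(2h)}$. Otherwise put
$$\bar g(u)=\frac1{K-h}\int_0^{K-h}g(x+u)\,dx,\qquad0\le u\le h.$$
Then $\bar g'\ge-(\lambda K+2K^{2/3})/(K-h)\ge-\lambda'$. Use independence over consecutive windows of length $h$, average over their offset, and apply Jensen's inequality:
$$\log Q_K(g)\le\frac1h\int_0^{K-h}\log Q_h(g(x+\cdot))\,dx\le\frac{K-h}h\log Q_h(\bar g)\le-\gamma(K-h).$$
In both cases $Q_K(g)\le\frac12e^{-\lambda^2K/2}$ for large $K$.

The function $d\mapsto\sup\{\log Q_K(g):g(K)-g(0)=d\}$ is finite, concave and nonincreasing. A supporting line at $-\lambda K$ gives the result. □

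The next two lemmas hold uniformly over slopes in $[ar/2,(1-a/2)r]$ and integer times at most $C\Lambda$.

**Lemma 4** *Fix $\eta>0$ and $0<\lambda<1/\rho_0$. Let $j\le j'$, let $s^2=s^2(v)$, and let $\mathcal K$ be an $\mathcal F_j$-measurable set of tokens. W.o.p., the following holds for every continuous $g$ on $[j,j']$ with*
$$g(j')-g(j)\ge-\lambda s^2(j'-j)-2\Lambda^{2/3}.$$
*The number of $k\in\mathcal K$ with $R(g-W_k^v)\le\rho_0$ is at most $m^\eta(1+|\mathcal K|e^{-\lambda^2s^2(j'-j)/2})$.*

**Proof.** Choose $\rho\in(\rho_0,1/\lambda)$, and take $K,B$ from Lemma 3 for the limiting variance. Choose $d_0>1+\rho_0$ so that $2e^{-2(d-1-\rho_0)^2/K}\le B(d)$ for all $d\ge d_0$. Choose finitely many balls in $C[0,K]$, of diameter at most $(\rho-\rho_0)/2$ and with Wiener-null boundaries, whose union has a complement of Wiener measure below $B(d_0)/4$.

For $g$ on $[0,K]$ with total increment $d$, define a set $\mathcal A(g)$ containing $\{w:w(0)=0,\ R(g-w)\le\rho_0\}$.

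- If $d\le d_0$, take the balls that meet this set, together with the complement of all the balls.
- If $d>d_0$, take $\{w:w(K)\ge\lfloor d\rfloor-\rho_0\}$.

For large $r$, the walk $W_k^v$ lies in $\mathcal A(g)$ with probability at most $B(d)$, for every $g$. In the first case this follows from Lemma 3 and Donsker's theorem, as only finitely many sets occur. In the second it follows from (1).

Divide $[j,j']$ into blocks of length $K$ and a remainder. W.o.p. no token walk varies by more than $\Lambda^{2/3}$ on any piece. We may therefore ignore those $g$ that rise by more than $\Lambda^{2/3}+\rho_0$ on a piece.

The remaining $g$ generate at most $(C\Lambda)^{C\Lambda}=e^{o(\Lambda^2)}$ sequences of sets $\mathcal A$. Multiplying the bounds $B(d)$ shows that a token follows a given sequence with probability at most $e^{-\lambda^2s^2(j'-j)/2+o(\Lambda)}$. A binomial variable exceeds six times its mean plus $\Lambda^2$ with probability at most $2^{-\Lambda^2}$. A union bound completes the proof. □

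Tokens may also be carried by coins of larger drift. These coins are controlled by the surplus at an earlier time. Put $\bar E(0)=m$ and $\bar E(j)=E(j)$ for $j\ge1$.

**Lemma 5** *Fix $\lambda,\eta>0$. Let $\Gamma(u)=H+Vu$ with $H\ge0$, and let $s^2=s^2(V)$. Call coin $i$ fast if $\lambda s^2\le\mu_i-V\le\Lambda^{1/4}$. For $j\le u$, let $N(u)$ count the fast coins that are active at $j$, satisfy $X_i(j)\ge\Gamma(j)-2\Lambda^{2/3}$, and lie at or below $\Gamma$ at some time $u'\ge u$.*

*W.o.p. the following implication holds. If $j=0$, or if $\ell\le\Gamma$ on $[0,j]$ and $\ell\ge\Gamma-1/2$ somewhere in $[j+1,j+2]$, then*
$$N(u)\le m^\eta\big(1+\bar E(j)e^{-\lambda^2s^2(u-j)/2}\big).$$

**Proof.** Let $\tau_i$ be the minimum of $j$ and the first time at which $X_i\ge\Gamma$. Let $\chi_i$ indicate that coin $i$ is active at $\tau_i$. Define
$$B_i=\{X_i>\Gamma-1\text{ on }(\tau_i,j],\ \ X_i<\Gamma-\tfrac12\text{ on }[j+1,j+2]\},$$
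$$C_i=\{X_i(\tau_i)\ge\Gamma(\tau_i)-2\Lambda^{2/3},\ \ X_i(u')\le\Gamma(u')\text{ for some }u'\ge u\}.$$
All sums below are over fast coins. We have $N(u)\le\sum\chi_i1_{C_i}$. If $j\ge1$ and the hypothesis holds, the coins counted by $\sum\chi_i1_{B_i}$ are active at $j$ and strictly below $\ell$ at a common later time. There are at most $E(j)$ of them.

Let $Q$ give coin $i$ success probability $V/r$. Over an interval of length $\Delta u$,
$$dP/dQ=\exp\{\theta_i\,\Delta(X_i-\Gamma)-I_i\,\Delta u\}.$$
Here $\theta_i=r[\operatorname{logit}p_i-\operatorname{logit}(V/r)]\in(0,C\Lambda^{1/4}]$, and $I_i=r^2\,\mathrm{KL}(V/r\,\|\,p_i)$ lies in $[\lambda^2s^2/2-o(1),\,C\Lambda^{1/2}]$. The maximal inequality for the martingale $dQ/dP$ gives
$$P(C_i\mid\mathcal F_{\tau_i})\le e^{-I_i(u-\tau_i)+o(\Lambda)}.$$

Suppose $X_i-\Gamma$ starts at time $\tau_i$ in $[0,1/r]$. With $Q$-probability $e^{-o(\Lambda)}$, it stays above $-1$ until $j$ and lies in $(-1,-1/2)$ throughout $[j+1,j+2]$. To see this, fix a large $K$. If $j-\tau_i\le2K^2$, Donsker's theorem gives a constant lower bound. Otherwise let the path first climb to $[K,3K]$. Let it stay positive and return there after each of a sequence of blocks with lengths in $[K^2,2K^2]$, and then descend. This has probability at least $c_Kc^{C\Lambda/K^2}$, with $c$ independent of $K$.

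Changing measure back gives
$$P(B_i\mid\mathcal F_{\tau_i})\ge e^{-I_i(j-\tau_i)-o(\Lambda)}.$$
If instead $\tau_i=j$ and the coin starts below $\Gamma$, the same bound holds by monotonicity. Consequently
$$P(C_i\mid\mathcal F_{\tau_i})\le e^{-\lambda^2s^2(u-j)/2+o(\Lambda)}P(B_i\mid\mathcal F_{\tau_i}).\tag{4}$$

For $O_i=B_i$ or $O_i=C_i$, and real $z$, the product
$$\prod_i\left(\frac{\mathbb E[e^{z1_{O_i}}\mid\mathcal F_t]}{\mathbb E[e^{z1_{O_i}}\mid\mathcal F_{t\wedge\tau_i}]}\right)^{\chi_i}$$
is a bounded martingale in $t$, since in each round its factors are updated by independent tosses. Hence
$$\mathbb E\exp\Big\{z\sum\chi_i1_{O_i}-(e^z-1)\sum\chi_iP(O_i\mid\mathcal F_{\tau_i})\Big\}\le1.$$
Taking $z=\pm1$ gives, w.o.p.,
$$\sum\chi_i1_{C_i}\le2\sum\chi_iP(C_i\mid\mathcal F_{\tau_i})+\Lambda^2,\qquad \sum\chi_iP(B_i\mid\mathcal F_{\tau_i})\le2\sum\chi_i1_{B_i}+2\Lambda^2.$$
Combine these with (4). For $j=0$, bound the sum of the probabilities of $B_i$ by $m$. □

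### 2.4 The Upper Bound Theorem

**Theorem 1** *Under the assumptions of Section 1.3, the following hold for every configuration, every $b$, and fixed $\alpha\in(0,1]$ and $\eta>0$. With probability tending to one, the surplus after $\lfloor\alpha n^*\rfloor$ rounds is at most $m^{1-\alpha+\eta}$, and $T\le(1+\eta)n^*$. Moreover $\mathbb ET\le(1+o(1))n^*$, and the expected number of tosses is at most $(b+o(m))n^*$.*

**Proof.** Put $t=\lfloor2\alpha\Lambda/\sigma^2\rfloor$ and $u_0=\lceil\varepsilon\Lambda\rceil$, with $\varepsilon$ small. Fix $0<\lambda<\lambda'<1$, and put $\kappa=(\lambda'-\lambda)a(1-a)/2$ and $\gamma=\lambda^3\sigma^2/2$.

With probability tending to one, Lemma 1 applies with $D=C\Lambda$, so that $\omega=O(1)$ and $D'=O(\Lambda)$. Also, no $X_i(u)-\mu_iu$ varies by more than $\Lambda^{2/3}$ on a subinterval of $[0,t]$ of length at most 2. We work on these events.

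*Division into nearly straight pieces.* For $V\in\kappa\mathbb Z$, let $t_V$ be the first maximizer of $\ell(u)-Vu$ on $[0,t]$. The intervals $[t_V,t_{V-\kappa}]$ tile $[0,t]$. Call $V$ *relevant* if $t_V\le t-u_0$ and $t_{V-\kappa}\ge2u_0$. The relevant intervals are consecutive and cover $[2u_0,t-u_0]$.

For relevant $V$, compare $t_V$ with $t$, and $t_{V-\kappa}$ with $u_0$. Lemma 1 gives
$$\nu-2D'/u_0\le V\le\nu+2D'/u_0+\kappa.$$
So the number of relevant slopes is at most a constant $M$, and each is within $O(1)$ of some $\mu_i$.

Round $\ell(t_V)-Vt_V$ up to a multiple $H$ of $1/2$, and put $\Gamma(u)=H+Vu$. Then $0\le H\le C\Lambda$, $\ell\le\Gamma$ on $[0,t]$, and $\ell(t_V)\ge\Gamma(t_V)-1/2$. Only $O(m\Lambda)$ deterministic lines can occur. We may therefore apply Lemmas 4 and 5 to all of them and to all integer times simultaneously, with a small exponent $\eta_1$.

Put $j_V=\max(0,\lfloor t_V\rfloor-1)$. For relevant $V$, write $j=j_V$ and $j'=j_{V-\kappa}$. We claim that
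$$\bar E(j')\le m^{3\eta_1}\big(1+\bar E(j)e^{-\gamma(j'-j)}\big).\tag{5}$$
This is trivial if $j'\le j_1:=j+\lceil\Lambda^{4/5}\rceil$, so assume otherwise.

*Help from fast coins.* A coin with $\mu_i-V>\Lambda^{1/4}$ lies above $\Gamma$ on $[j_1,t]$, and holds no token then. Put $v=V+\lambda s^2(V)$. Say that token $k$ receives a *bonus* in round $n$ if its holder $i$ is fast and $v/r<U_{k,n}\le p_i$. W.o.p. each coin gives at most $r\Lambda^2$ bonuses in any unit block, by binomial domination.

Let $\mathcal K_{j_1}$ be the set of tokens existing at $j_1$. For integers $u\in(j_1,j']$, let $\mathcal K_u$ be the set of tokens that receive more than $r/\Lambda^2$ bonuses in $(u-1,u]$. A coin giving such a bonus was active at $t_V$. It therefore satisfies $X_i(j)\ge\Gamma(j)-2\Lambda^{2/3}$ and is counted by $N(u-1)$. Lemma 5 gives
$$|\mathcal K_u|\le\Lambda^4m^{\eta_1}\big(1+\bar E(j)e^{-\gamma(u-1-j)}\big).$$
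Also $|\mathcal K_{j_1}|\le\bar E(j)=e^{o(\Lambda)}\bar E(j)e^{-\gamma(j_1-j)}$.

*Survival after the last help.* For a token $k$ existing at $j'$, take the last $u$ with $k\in\mathcal K_u$. Its later bonuses total $o(r)$. By (2),
$$R(g-W_k^v)\le1+o(1)\text{ on }[u,j'],\qquad g(x)=\ell(x)-vx.$$
Write $t'=t_{V-\kappa}$. Maximality gives $\ell(t')-\ell(u)\ge(V-\kappa)(t'-u)$. One of the $b$ leaders at $t'$ was at or below $\ell$ at time $j'\ge u_0$, so its drift is $V+O(1)$ by Lemma 1. Hence $\ell(t')-\ell(j')\le(V-\kappa)(t'-j')+2\Lambda^{2/3}$. Since $\lambda s^2(V)+\kappa\le\lambda's^2(v)$ for large $r$,
$$g(j')-g(u)\ge-\lambda's^2(v)(j'-u)-2\Lambda^{2/3}.$$
Lemma 4, with $\lambda'$ and any $\rho_0\in(1,1/\lambda')$, now gives
$$E(j')\le\sum_{u=j_1}^{j'}m^{\eta_1}\big(1+|\mathcal K_u|e^{-\gamma(j'-u)}\big),$$
which proves (5).

*Conclusion.* Iterating (5) yields
$$E(t)\le(M+1)m^{3M\eta_1}\big(1+me^{-\gamma(t-3u_0-2)}\big).$$
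Choose $\lambda$ near 1 and $\varepsilon$ small, and then choose $\eta_1$ small. This proves the surplus bound.

Take $\alpha=1$ and apply Lemma 2 with $j=t$ and $J$ a small multiple of $\Lambda$. This gives the bound on $T$ in probability. Lemma 2 with $\theta=1$ and $j=J\ge C\Lambda$ gives $P(T>2Jr^2)\le e^{-cJ}$, so $T/n^*$ is uniformly integrable.

Finally, for any $\alpha>0$ the number of tosses is at most $bT+\alpha mn^*$ plus $T$ times the surplus after $\lfloor\alpha n^*\rfloor$ rounds. The last term has mean $o(mn^*)$. □

## 3 APPLICATION TO TIED SYSTEMS

Assume the tied case from now on. Subtract the common drift from $X_i$, $\ell$ and $S_k$, and change the time unit to $r^2/\sigma^2$ rounds. Then $n^*$ corresponds to time $2\Lambda$. The *ordinary* coins $2,\ldots,m$ approximate standard Brownian motions. So do the token walks $W_k$ with success probability $p$, whose increments are at most those of $S_k$.

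*Grid times* are multiples of $\max(1,\lfloor r^2/\Lambda^2\rfloor)$ rounds. Fixed durations are rounded to this grid. By (1), w.o.p. within each grid step up to time $m^2$, ordinary coins move by $o(1)$ and coin 1 falls by at most $o(1)$.

It follows that $\ell$ falls by at most $o(1)$ within a step. Indeed, for any $u$ in the step, the leaders at the time when $\ell$ was highest before $u$ cannot have been eliminated by $u$.

### 3.1 The Speed of the Threshold

Elimination removes coins only from the bottom. The following lemma exploits this.

**Lemma 6** *Fix times $t_0<t$, levels $x_0,z$, a barrier $\Gamma$ and a constant $c_0>0$. Let $w$ be a function of a path from time $t$ onward, with $|w|\le2$. Suppose $w\ge0$ when $X(t)>z$, and $w\le0$ otherwise. Suppose also that an ordinary walk started at $x_0$ at time $t_0$ satisfies*
$$\mathbb E[w;\ X>\Gamma\text{ on }[t_0,t]]\ge c_0.$$
*W.o.p. the following implication holds. If all coins active at $t_0$ lie at or above $x_0$, and $\Gamma\le\ell-1$ on $[t_0,t]$, then $\sum w(X_i)\ge-\Lambda^2$, where the sum is over the ordinary coins active at $t$.*

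**Proof.** Put $\theta=c_0/8$ and
$$\psi(u,x)=\mathbb E_{u,x}[1-e^{-\theta w};\ X>\Gamma\text{ on }[u,t]].$$
Then $\psi(t_0,x_0)\ge\theta c_0-4\theta^2>0$. There are no $x<x'$ with $\psi(u,x)>0>\psi(u,x')$. This is true at $u=t$, and is preserved by averaging over two adjacent sites and by killing at $\Gamma$.

Let $\zeta_i$ be the first time from $t_0$ onward at which coin $i$ is eliminated or $X_i\le\Gamma$. Take the product over ordinary coins active at $t_0$:
$$M(u)=\prod_i\big[1-\psi(u\wedge\zeta_i,X_i(u\wedge\zeta_i))\big].$$
Append a final step $t+$, at which each factor with $\zeta_i>t$ becomes $e^{-\theta w(X_i)}$. This is a martingale with values in $[e^{-2\theta m},e^{2\theta m}]$. Apply Markov's inequality after the first time that $\log M\le l$, for each of the $O(m)$ relevant integers $l$. It follows that w.o.p.
$$M(t+)/M(u)\le e^{\theta\Lambda^2}\quad\text{for all }u.$$

Under the hypotheses, $\zeta_i\le t$ only through elimination. Let $u^*$ be the last time in $[t_0,t]$ at which all active ordinary coins have $\psi\ge0$. The time $t_0$ has this property, so $u^*$ exists. A coin eliminated after $u^*$ then lies below an active coin with $\psi<0$, so its final factor is at least 1. At $u^*$, the factors of active coins are at most 1. Therefore $M(t+)/M(u^*)\ge\exp\{-\theta\sum w(X_i)\}$. □

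**Lemma 7** *Fix $\tau,\eta,\eta'>0$ and real $\lambda,\lambda'$ with*
$$2\lambda'<\lambda+1/y_0-y_0/\tau,\qquad y_0=1+3\eta.$$
*For each sufficiently small $h>0$, the following holds w.o.p. at all grid times $t\in[\tau,3\Lambda]$. If $E(t)\ge\Lambda^3$ and*
$$\ell(u)\ge\ell(t)+\lambda(t-u)-\eta\quad\text{on }[t-\tau,t],\tag{6}$$
*then $\ell(t+h)\le\ell(t)-\lambda'h$ and $\max_{[t,t+h]}\ell\le\ell(t)+\eta'$.*

**Proof.** Round $\ell(t)$ up to a multiple $z$ of $1/\Lambda$. W.o.p. the ordinary coins stay in $[-\Lambda^2,\Lambda^2]$, so only polylogarithmically many pairs $(t,z)$ need be considered. Put
$$\Gamma(u)=z+\lambda(t-u)-y_0,\qquad t_0=t-\tau.$$
Let $x_0$ be $\Gamma(t_0)+\eta$, rounded up to the lattice. Condition (6) implies the two conditions in the implication of Lemma 6.

In the Brownian limit, the walk started at $x_0$ and killed at $\Gamma$ has at time $t$ a height above $\Gamma$ with density
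$$f(y)\propto e^{\lambda y-y^2/(2\tau)}\sinh(\eta y/\tau),\qquad y>0.$$
Choose $\lambda''>\lambda'$ with $2\lambda''<\lambda+1/y_0-y_0/\tau\le f'(y_0)/f(y_0)$. Define
$$F_1=\{X(t+h)>z-\lambda''h\},\qquad F_2=\{\max_{[t,t+h]}X>z+\eta'/2\}.$$
On the event of survival to $t$, the integrals of $1\{X(t)>z\}-1_F$ for $F=F_1$ and $F=F_2$ are, as $h\to0$,
$$h\big[\tfrac12f'(y_0)-\lambda''f(y_0)\big]+o(h)\qquad\text{and}\qquad\int_{y_0}^{y_0+\eta'/2}f+o(1).$$
Both are positive for small $h$. By Donsker's theorem, Lemma 6 applies to
$$w=1\{X(t)>z\}-1_F-c\,1\{X(t)\le z\}$$
for a small $c>0$. The number of active ordinary coins realizing $F$ is therefore at most $b-1-cE(t)+\Lambda^2\le b-2$. Even with coin 1, fewer than $b$ coins realize $F$. This gives both conclusions. □

Let $\Theta$ be the minimum of $3\Lambda$ and the first time at which $E<\Lambda^3$.

**Lemma 8** *For $\varepsilon\in(0,1/8)$ there are constants $A,t_1$ such that, with probability tending to one, all $u\le u'\le\Theta$ satisfy*
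$$\ell(u')-\ell(u)\le\begin{cases}\frac12+A(u'-u)&\text{always},\\ \varepsilon-(1-2\varepsilon)(u'-u)&\text{if }u\ge t_1.\end{cases}$$

**Proof.** Choose $\eta\in(0,\varepsilon)$ and $\tau$ with $1/(1+3\eta)-(1+3\eta)/\tau>1-\varepsilon$. We apply Lemma 7 finitely many times, with $\eta'=\eta/2$ and a common small $h$.

Suppose its conclusions hold with $\lambda'$ at all grid times from a grid time $t_0$ up to, but excluding, $u'$. Starting at the last grid time not after $u$ and taking steps of length $h$ gives
$$\ell(u')-\ell(u)\le\eta-\lambda'(u'-u)\qquad(t_0\le u\le u').\tag{7}$$

For a small constant $\tau_0$, with probability tending to one, fewer than $\min(\beta,1-\beta)m/2$ coins leave $[-1/8,1/8]$ by time $\tau_0$. Then $\ell\le1/8$ during this period. The other coins are therefore not eliminated, and so $\ell\ge-1/8$ as well.

Choose $\lambda_0<\min(0,\,2/5-5/(2\tau_0))$. Apply Lemma 7 with window $\tau_0$, slack $1/2$ in place of $\eta$, and $\lambda=\lambda'=\lambda_0$. Its hypothesis (6) follows by induction over grid times from (7) and the bound on $[0,\tau_0]$. Thus (7) holds with $\lambda_0$ from $\tau_0$ until $\Theta$. This proves the first assertion with $A=-\lambda_0$.

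If (7) holds with $\lambda_l$ from some time onward, then (6) holds with $\lambda_l$ from a time $\tau$ later. Lemma 7 then gives (7) with $\lambda_{l+1}=(\lambda_l+1-\varepsilon)/2$. After finitely many stages $\lambda_l\ge1-2\varepsilon$. □

### 3.2 The Running Time Theorem

**Theorem 2** *In the tied case, $T/n^*\to1$ in probability and in mean, and the expected number of tosses is $(1+o(1))bn^*$. For fixed $\alpha\in(0,1)$, the surplus after $\lfloor\alpha n^*\rfloor$ rounds is $m^{1-\alpha+o_P(1)}$.*

**Proof.** By Theorem 1 and its uniform integrability estimate, only the lower bound on the surplus is needed. Put $t=2\alpha\Lambda$ and $\lambda=1-2\varepsilon$. Let $G$ start at 0, with slope $A$ until $t_1$ and slope $-\lambda$ afterward. Call token $k$ *durable* if $Z=W_k-G$ has both of the following properties.

- Its drawdown stays below $1/4$ on $[0,t_1+1]$, and $Z(t_1+1)\ge\max_{[0,t_1]}Z+1$.
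- Its drawdown stays below $1-2\varepsilon$ on $[0,t]$.

Then $Z(u')-Z(u)>-1/4$ for $u<t_1$, and $Z(u')-Z(u)>-1+2\varepsilon$ for all $u\le u'\le t$. By Lemma 8 and (3), no durable token is destroyed by time $\min(t,\Theta)$.

The first property has probability bounded below. For the second, put $\rho=1-3\varepsilon$, and let $\xi\in(0,\pi/(2\rho))$ solve $\xi\cot(\xi\rho)=\lambda$. Then $\xi\to0$ as $\varepsilon\to0$. The function $f(y)=e^{-\lambda y}\sin\xi y$ satisfies
$$\tfrac12f''+\lambda f'=-\tfrac12(\lambda^2+\xi^2)f,\qquad f(0)=f'(\rho)=0.$$
As in Lemma 3, Brownian motion with drift $\lambda$ and initial drawdown at most $1/4$ keeps its drawdown below $\rho$ for time $K-1$ with probability at least $ce^{-(\lambda^2+\xi^2)K/2}$. In one further unit of time, with probability bounded below, the drawdown returns below $1/4$ without reaching $1-2\varepsilon$.

Take $K$ large and apply Donsker's theorem on successive blocks. A token is durable with probability at least
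$$c\exp\{-[(\lambda^2+\xi^2)/2+\varepsilon]\,t\}.$$
Durability is independent across tokens. Given $\eta\in(0,1-\alpha)$, for small $\varepsilon$ there are therefore at least $m^{1-\alpha-\eta}>\Lambda^3$ durable tokens, with probability tending to one. This forces $\Theta>t$ and $E(t)\ge m^{1-\alpha-\eta}$. □

## 4 COMPARISON WITH THE PROCEDURE WITHOUT ELIMINATION

Let $\varphi_\beta$ be the standard normal density at its upper $\beta$-quantile $z_\beta$. We use the following local limit bound (see Pitman 1997). If $S$ is a sum of independent Bernoulli variables with mean $\mu$ and variance $v>0$, and $\varphi$ is the standard normal density, then
$$\sup_{k\in\mathbb Z}\big|\sqrt v\,P(S=k)-\varphi((k-\mu)/\sqrt v)\big|\le C/\sqrt v.\tag{8}$$

**Theorem 3** *In the tied case, in probability,*
$$T'\sim\left(\frac{\varphi_\beta\,rm}{2\sigma\log m}\right)^2,\qquad\text{and hence}\qquad\frac{T'}{T}\sim\frac{\varphi_\beta^2\,m^2}{8(\log m)^3}.$$

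**Proof.** In the units of Section 3, the claimed time is $t'=(\varphi_\beta m/(2\Lambda))^2$. Fix a small $\varepsilon>0$.

*Lower bound.* With probability tending to one, both relevant order statistics stay in $[-1/8,1/8]$ until the time $\tau_0$ of Lemma 8. Stopping later, but before $(1-\varepsilon)^2t'$, requires a gap of $1-o(1)$ after rank $b-1$ or $b$ among the ordinary coins at a grid time $t\ge\tau_0$. There are $O(m^2)$ such grid times.

Represent the tallies at time $t$ as quantiles of independent uniform variables. W.o.p. the uniform order statistics in question are $1-\beta+o(1)$. By (8), the gap requires a uniform spacing of at least $(1-o(1))\varphi_\beta/\sqrt t$ if $t\ge m$, and at least $c/\sqrt m$ if $t\le m$. Both exceed $(2+\varepsilon)\Lambda/m$. A given spacing exceeds $x$ with probability $(1-x)^{m-1}$, which here is at most $m^{-2-\varepsilon+o(1)}$. A union bound applies.

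*Upper bound.* Consider times $t$ spaced $h=m^{\varepsilon/4}$ apart in $[(1+\varepsilon)^2t',(1+2\varepsilon)^2t']$. Take integers $j$ with $|j/\sqrt t-z_\beta|\le\varepsilon'$, where $\varepsilon'$ is small. Given the history at $t-h$, let $q_i^-,q_i^0,q_i^+$ be the probabilities that $X_i(t)$ lies in $(-\infty,j]$, $(j,j+1)$ and $[j+1,\infty)$. Sums are over ordinary coins.

By (8) and Bernstein's inequality, w.o.p. the following hold for all these $t$ and $j$.

- The conditional expected number of ordinary coins in $[j,j+1]$ is at most $(2-\varepsilon)\Lambda$. Its terms are at most $C/\sqrt h$, and its mean is at most $(1+C\varepsilon')2\Lambda/(1+\varepsilon)$.
- The sum $\sum q_i^-q_i^+$ has the same order as its mean, namely $m\sqrt{h/t}\asymp\Lambda\sqrt h$.
- The sum $\sum q_i^+$ passes from above $b$ to below $b$ as $j$ runs through its range.

Choose $j$ with $\sum q_i^+=b+O(\Lambda)$. The interval $(j,j+1)$ contains no coin with conditional probability at least $m^{-2+\varepsilon-o(1)}$. Given this, the number of ordinary coins above it is a Bernoulli sum with mean $b+O(\Lambda)$ and variance of order $\Lambda\sqrt h$. By (8), it takes each of the values $b-1$ and $b$ with probability at least $m^{-\varepsilon/16-o(1)}$.

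Whichever side coin 1 is on, each trial therefore produces a stopping gap with conditional probability at least $m^{-2+15\varepsilon/16-o(1)}$. There are $m^{2-\varepsilon/4-o(1)}$ trials, so one succeeds with probability tending to one. □

## 5 CONCLUSIONS

The worst-case running time of GLRE has been determined for large $m$ and $r$, with $b/m$ tending to a limit in $(0,1)$ and variances bounded below. It is asymptotic to $2r^2\sigma^{-2}\log m$, and no configuration with the same smallest variance is slower than a tie to first order. In the tied case, a cutoff at a fraction $\alpha$ of this time leaves $m^{1-\alpha+o(1)}$ extra survivors. Elimination reduces the dependence on $m$ from nearly quadratic to logarithmic.

These are first-order limits and are not accurate for small $m$. For $m=20$, $b=10$, $r=6$ and $\delta=0.1$, Zheng and Allen report 322 rounds on average, whereas $n^*\approx870$. A second-order term would therefore be useful. The sharp running times for fixed $r$, for $b=o(m)$, and for the procedures with recruitment of Leu and Levin (2008) are left for future research.
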